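# Optimal Bi-Level Questionnaires: Sharp Generalization Error and the Exact Condition for Superiority

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. Case 1: Fixed Questionnaires
3. Case 2: Adaptive Questionnaires
4. Case 3: Paired Comparisons
5. Comparison between the Single-Level and Bi-Level Errors

## 1 Introduction

Kang, Ren, Feinberg and Papalambros [1, Appendix A] ask whether a survey predicts utility better when some purchase questions are replaced by questions about form. In their model, a product with form features $x\in\mathbb R^p$ and attributes $u\in\mathbb R^k$ has *form score* and *utility*

$$s=\beta^Tx+\varepsilon_s,\qquad y=bs+c^Tu+\varepsilon_y. \tag{1}$$

The errors $\varepsilon_s\sim N(0,\sigma_s^2)$ and $\varepsilon_y\sim N(0,\sigma_y^2)$ are independent. (Our $p,k,b,c$ are their $d_x,d_u,b_s,b_u$.) A form question reveals $s$ and a purchase question reveals $y$. We assume $p\ge2$, $k\ge1$, $b\ne0$ and $\sigma_s,\sigma_y>0$. Write $\vartheta=(\beta,b,c,\sigma_s,\sigma_y)$ and

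$$\theta=b\beta,\quad d=p+k,\quad a=b^2\sigma_s^2,\quad v=\sigma_y^2,\quad t=a+v,\quad r=a/v.$$

For standardized test products, the generalization error is

$$L=\mathbb E\big[|\hat\theta-\theta|^2+|\hat c-c|^2\big]. \tag{2}$$

Kang et al. compare two least-squares procedures on orthogonal designs, using truncation and a large-sample approximation. They conclude that the bi-level questionnaire wins if $\|\beta\|_1/\sigma_s$ is large enough and $\sigma_s^2/\sigma_y^2$ is small enough.

We determine the best error over all adaptive questionnaires with $N$ questions and all estimators. The findings are these:

- **The optimal error is $V/N$, where $V$ is defined in Eq. (5). One questionnaire, which knows no parameter, attains it within a factor $1+C(d/N)^{1/3}$ at every parameter value, with $C$ absolute. The matching minimax lower bound holds for every $N$ (Theorem 1).**
- **Neither condition of [1] is needed once the questions are well chosen. Form questions strictly improve the leading constant of the best single-level procedure if and only if $r\notin[p/k,\max(1,p/k)]$. For $p\ge k$, only one noise ratio is excluded (Theorem 3).**
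- **For binary comparisons with price as the unit of utility, the optimal constant is $\pi V/2$ whenever $r\le p/k$. Form questions strictly help throughout $r<p/k$ (Theorem 2).** The survey in [1] collects comparisons, but its analysis assumes observed scores.

These results relate to earlier work as follows.

(1) Cox [2], Gupta et al. [3] and Karlsson et al. [4] show that an intermediate variable improves least squares when it is observed free of charge. Here each form answer displaces a purchase answer.

(2) Gupta et al. [5] learn an asymptotically optimal allocation among data sources, and our pilot-then-commit scheme follows that pattern. Mareis and Drton [6] optimize costly partial measurement in a linear front-door model.

(3) Closest in aim are Xu et al. [7], who obtain a break-even condition and local asymptotic minimaxity for fine and coarse labels with unknown aggregation weights. They assume independent noise channels, known variances, random covariates and a signal bounded away from degeneracy. In Eq. (1) the two answers share noise. Theorem 1 also optimizes the covariates, is nonasymptotic, and includes $\beta=0$.

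(4) Lemma 1 uses the standard duality of optimal design [8]. The factor $\pi/2$ for a scalar mean is due to Kipnis and Duchi [9]. Liu et al. [10] bound the Fisher information of adaptive halfspace queries in another setting, in the spirit of Lemma 5.

## 2 Case 1: Fixed Questionnaires

### 2.1 Data

We first settle the comparison for the two procedures of [1]. Both use a design $[X,U]$ with orthogonal columns of mean square one.

The single-level procedure asks $N$ purchase questions and has error $L_1=dt/N$. The bi-level procedure asks both questions about $n=\alpha N$ products. It regresses $s$ on $X$, regresses $y$ on $[s,U]$, and reports $\hat\theta=\hat b\hat\beta$.

### 2.2 Generalization error

**Proposition 1** *Let $n\ge p+2k+2$, and let $J$ be Poisson with mean $n|\beta|^2/(2\sigma_s^2)$. The bi-level error is*

$$L_2=\frac{pa+(k+h)v}{n},\qquad h=\mathbb E\left[\frac{p+2J}{n-k+2J}+\frac{k}{n-k-2+2J}\right]<1. \tag{3}$$

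*Moreover, $L_2<L_1$ for every $\beta$ if and only if*

$$pr+k+1\le\alpha d(1+r). \tag{4}$$

*Proof.* Put $A_1=|X^Ts|^2/(n\sigma_s^2)$, $A_2=|U^Ts|^2/(n\sigma_s^2)$ and $A_3=|s|^2/\sigma_s^2-A_1-A_2$. These variables are independent, with laws $\chi^2_{p+2J}$ (a Poisson mixture), $\chi^2_k$ and $\chi^2_{n-d}$.

Given $s$, the error $\hat b-b$ is centered, has variance $v/(\sigma_s^2(A_1+A_3))$, and is uncorrelated with $U^T\varepsilon_y$. Also

$$\hat\theta-\theta=b(\hat\beta-\beta)+(\hat b-b)\hat\beta,\qquad \hat c-c=\frac{U^T\varepsilon_y-(\hat b-b)U^Ts}{n}.$$

Hence $nL_2=pa+kv+v\,\mathbb E[(A_1+A_2)/(A_1+A_3)]$. Conditioning on $J$ gives the formula for $h$.

With $\nu=n-k+2J>k+2$, we have $k/(\nu-2)<(k+2)/\nu\le(n-d)/\nu$, so $h<1$. Finally, $h\to1$ as $|\beta|\to\infty$, which gives Eq. (4). ∎

Thus a strong form signal is the *least* favorable case for this procedure, and the signal-to-noise condition can be dropped. To go beyond Eq. (4), the procedure itself must change.

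## 3 Case 2: Adaptive Questionnaires

### 3.1 Data

A *questionnaire* proceeds in rounds and ends with an arbitrary estimator. In each round it chooses $x$ with $|x|^2\le p$, and fresh errors are drawn. It then asks the form question, the purchase question, or both in either order. The attributes, with $|u|^2\le k$, are chosen when the purchase question is asked. These norm bounds match the scaling of Case 1 and are met by $\pm1$ designs.

Every choice may be randomized and may depend on all earlier answers, including the first answer of the current round. At most $N$ questions are asked. A questionnaire is *single-level* if it asks only purchase questions.

Five types of round will suffice. Let $e$ be a unit vector estimating the direction of $\beta$, and let $\Pi$ project onto $e^\perp$. Split the target into three blocks: $\Pi\theta$, $e^T\theta$ and $c$. The vector $g_i$ records the precision per question that type $i$ supplies to each block.

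| Type | Questions | Form features | $g_i$ |
|---|---|---|---|
| 1 | form | $x\perp e$ | $(1/a,\,0,\,0)$ |
| 2 | purchase | $x\perp e$ | $(1/t,\,0,\,1/t)$ |
| 3 | purchase | $x\parallel e$ | $(0,\,1/t,\,1/t)$ |
| 4 | both | $x\perp e$ | $\frac12(1/a,\,0,\,1/v)$ |
| 5 | both | $x\parallel e$ | $\frac12(0,\,1/t,\,1/v)$ |

Define

$$V=V(a,v)=\min_{I\in\operatorname{conv}(g_1,\dots,g_5)}\ \sum_{j=1}^3\frac{\mu_j^2}{I_j},\qquad \mu=\Big(\frac{p-1}{\sqrt p},\frac1{\sqrt p},\sqrt k\Big). \tag{5}$$

The lower bounds use two sets of parameters around a given $\vartheta_0$, both with the noise levels of $\vartheta_0$:

- In the *box* $\mathcal B_H$, we fix $b=b_0$ and let each coordinate of $(\theta,c)$ move by at most $H$.
- In the *slab* $\mathcal S_\epsilon$, we require $|b-b_0|\le\epsilon$ and leave $\beta,c$ free.

In lower bounds, $a,v,t,r,V$ refer to $\vartheta_0$.

**Theorem 1** *There are absolute constants $C_0,C$ for which the following hold.*

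*(a) For $N\ge C_0d$, a questionnaire depending only on $(N,p,k)$ satisfies, at every $\vartheta$,*

$$L\le\Big(1+C(d/N)^{1/3}\Big)\frac VN. \tag{6}$$

*(b) For all $N$, $\vartheta_0$ and $\epsilon>0$, every questionnaire satisfies $\sup_{\mathcal S_\epsilon}L\ge V/N$.*

*(c) For all $N$, $\vartheta_0$ and $H>0$, every single-level questionnaire satisfies*

$$\sup_{\mathcal B_H}L\ge\frac{dt}{N+\pi^2t/H^2}. \tag{7}$$

The proof occupies the rest of this section.

### 3.2 Evaluation of $V$

Call $\omega\in[0,\infty)^3$ *feasible* if $\omega\cdot g_i\le1$ for all $i$. By Eq. (5), $V$ is nondecreasing in $a$ and $v$, homogeneous of degree one, and at least $kv$.

**Lemma 1** *We have $\sqrt V=\max\sum_j\mu_j\sqrt{\omega_j}$, where the maximum is over feasible $\omega$. If $|\sqrt{a'}-\sqrt a|\le D\sqrt v$, then*

$$V(a',v)\le(1+2\sqrt p\,D)^2\,V(a,v). \tag{8}$$

*Proof.* By Cauchy–Schwarz,

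$$\Big(\sum_j\mu_j\sqrt{\omega_j}\Big)^2\le(\omega\cdot I)\sum_j\frac{\mu_j^2}{I_j}, \tag{9}$$

with equality exactly when $\omega_j\propto\mu_j^2/I_j^2$. So the maximum is at most $\sqrt V$. At a minimizer $I$ of Eq. (5), the derivative toward each $g_i$ is nonnegative. This says that $\omega_j=\mu_j^2/(VI_j^2)$ is feasible, and this $\omega$ attains $\sqrt V$.

For Eq. (8), put $t'=a'+v$. Since $|\sqrt{t'}-\sqrt t|\le D\sqrt v$,

$$(1+D)^{-2}\le t'/t\le(1+D)^2. \tag{10}$$

Let $\omega'$ be optimal for $(a',v)$. A termwise comparison shows that $(1+D)^{-2}(\omega_1'\min(1,a/a'),\omega_2',\omega_3')$ is feasible for $(a,v)$. Using $\omega_1'\le a'$ and $\mu_1\le\sqrt p$, we get

$$(1+D)\sqrt{V(a,v)}\ge\sqrt{V(a',v)}-D\sqrt{pv}.$$

Now use $v\le V(a,v)$. ∎

Two choices of weights will recur:

$$\omega^{\rm sl}=\frac td(p,p,k),\qquad \omega(z)=(a,\,a+z,\,v-z)\quad(0\le z\le v). \tag{11}$$

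Substitution shows that $\omega(z)$ is always feasible. It also gives $\omega^{\rm sl}\cdot g_2=\omega^{\rm sl}\cdot g_3=1$ and $\sum_j\mu_j(\omega^{\rm sl}_j)^{1/2}=\sqrt{dt}$.

**Lemma 2** *Suppose that $p>k$ or $r\le p/k$. Then*

$$\sqrt V=\begin{cases}(p-1)\sqrt{a/p}+\sqrt{(k+1/p)\,t},& r\le1/(pk),\\[2pt] \sqrt{pa}+\sqrt{kv},& r\ge1/(pk).\end{cases} \tag{12}$$

*The maximum in Lemma 1 is attained at $\omega(z)$ with $z=\max\{0,\,t/(1+pk)-a\}$. If $r\le p/k$, types 1–3 suffice to attain the minimum in Eq. (5).*

*Proof.* Substituting this $\omega(z)$ in Lemma 1 proves "$\ge$" in both cases.

Suppose $r\le1/(pk)$. The mixture $(1-f)g_1+fg_3$ has value $\mu_1^2a/(1-f)+(k+1/p)t/f$. Minimizing over $f$ proves "$\le$".

Suppose $r\ge1/(pk)$. Let $I$ be the multiple of $(p-1,1,\sqrt{pkr})$ with $\omega(0)\cdot I=1$. It gives equality in Eq. (9). Since $\omega(0)\cdot g_i=1$ for $i\le4$, it suffices to write $I$ as a nonnegative combination of $g_1,\dots,g_4$.

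Removing the second coordinate with a multiple of $g_3$ leaves a positive multiple of

$$\Big(1,\ 0,\ \frac{\sqrt{pkr}-1}{p-1}\Big).$$

The vectors $g_1,g_2,g_4$ are proportional to $(1,0,0)$, $(1,0,1)$ and $(1,0,r)$. If $r\le p/k$, the last coordinate above lies in $[0,1]$, so $g_1$ and $g_2$ suffice. If $r>p/k$ and $p>k$, then $\sqrt{pkr}\le kr\le(p-1)r$, so $g_1$ and $g_4$ suffice. ∎

### 3.3 Prediction and uncertainty

We use unit-norm tight frames: for $n\ge j\ge1$, there are $n$ unit vectors in $\mathbb R^j$ whose outer products sum to $(n/j)\mathrm{Id}$ [11].

**Pilot.** Set $\delta=(d/N)^{1/3}$ and $m=\lceil\delta N\rceil$. Ask both questions about $m$ products with $u=0$, $|x|^2=p$ and $X^TX=m\,\mathrm{Id}$. Compute

$$\tilde\beta=\frac{X^Ts}{m},\quad S=|s-X\tilde\beta|^2,\quad \tilde b=\frac{s^Ty}{|s|^2},\quad \tilde a=\frac{\tilde b^2S}{m-p},\quad \tilde v=\frac{|y-\tilde bs|^2}{m-1}.$$

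These are nonzero almost surely. Put $\tilde t=\tilde a+\tilde v$ and $e=\tilde\beta/|\tilde\beta|$.

**Allocation.** Let $f_1,\dots,f_5$ be optimal mixture weights for $V(\tilde a,\tilde v)$, and let $\tilde I$ be the resulting mixture. Let $\ell_i\in\{1,2\}$ be the number of questions in a round of type $i$. With $N'=N-2m-14(d+1)$, run a batch of

$$n_i=2\lceil f_iN'/(2\ell_i)\rceil+2d$$

rounds of type $i$. Since $\sum_i\ell_i=7$, the total number of questions is at most $N$.

Each batch consists of pairs $(x,u),(x,-u)$. Its $n_i/2$ vectors $x$ form a tight frame of norm $\sqrt p$ in $e^\perp$ or in $\mathbb Re$, according to the type. Its vectors $u$ form a tight frame of norm $\sqrt k$ in $\mathbb R^k$. In particular, $\sum xu^T=0$ in each batch.

**Estimation.** Within each batch, regress the following responses on $x$ (blocks 1 and 2) or on $u$ (block 3). Here $a'=\tilde b^2\sigma_s^2$ and $D=|\tilde b-b|\sigma_s/\sigma_y$.

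| Block | Types | Response | Variance given the pilot | Nominal variance |
|---|---|---|---|---|
| $\Pi\theta$ | 1, 4 | $\tilde bs$ | $a'$ | $\tilde a$ |
| $\Pi\theta$ | 2 | $y$ | $t$ | $\tilde t$ |
| $e^T\theta$ | 3, 5 | $y$ | $t$ | $\tilde t$ |
| $c$ | 2, 3 | $y$ | $t$ | $\tilde t$ |
| $c$ | 4, 5 | $y-\tilde bs$ | $(1+D^2)v$ | $\tilde v$ |

For each block, average the batch estimates with weights proportional to $n_i$ divided by the nominal variance.

By the frame identities, a batch estimate of block $j$ has total variance $\mu_j^2/n_i$ times the response variance. The batches are independent given the pilot, and the unnormalized weights for block $j$ sum to at least $N'\tilde I_j$. So if every response variance is at most $\Lambda$ times its nominal value,

$$\text{the total conditional variance is at most }\ \Lambda\,V(\tilde a,\tilde v)/N'. \tag{13}$$

### 3.4 Upper bound of the generalization error

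**Variance.** Let $M$ be the largest of $S/((m-p)\sigma_s^2)$, $\tilde v/v$ and their reciprocals. We have $|\sqrt{a'}-\sqrt a|\le D\sqrt v$, so Eq. (10) lets us take $\Lambda=M(1+D)^2$. Also $V(\tilde a,\tilde v)\le MV(a',v)$. By Eqs. (8) and (13), the conditional variance is at most

$$M^2(1+2\sqrt p\,D)^4\,V/N'. \tag{14}$$

Now $S/\sigma_s^2\sim\chi^2_{m-p}$ is independent of $\tilde\beta$, and $(m-1)\tilde v/v\sim\chi^2_{m-1}$. Further, $\tilde b-b=\sigma_y\zeta/|s|$, where $\zeta$ is standard normal and independent of $s$, and $|s|^2\ge S$.

For large $C_0$ we have $m-p\ge m/2\ge20$. Chi-square moments then give the $L^4$ and $L^8$ bounds

$$\|M\|_4\le1+C/\sqrt m,\qquad \|D\|_8\le C/\sqrt m.$$

Since $p/m\le\delta^2$, Cauchy–Schwarz bounds the mean of Eq. (14) by $(1+C\delta)V/N'$.

**Bias.** Only the first row of the table is conditionally biased, and its bias is $(\tilde b-b)\Pi\beta$. Because $\Pi\tilde\beta=0$, this equals $(\tilde b-b)\Pi(\beta-\tilde\beta)$. It is a product of two pilot errors even when $e$ is a poor estimate, which is why no condition on $\beta$ is needed. Its mean square is at most

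$$v\,\mathbb E\frac{|\tilde\beta-\beta|^2}{S}=\frac{vp}{m(m-p-2)}\le\frac{C\delta v}{N}\le\frac{C\delta V}{N}. \tag{15}$$

Adding the two contributions and using $N'\ge(1-C\delta)N$ proves Theorem 1(a). ∎

### 3.5 Lower bound of the generalization error

Fix $\vartheta_0$. By symmetry assume $b_0>0$. For $\lambda\in(0,1]$ and $\psi\in[-H,H]^d$, consider the family

$$(\theta,c)=(\theta_0,c_0)+\psi,\qquad b=b_0+(1-\lambda)\psi_1/R,\qquad \beta=\theta/b. \tag{16}$$

If $\lambda=1$, this family is $\mathcal B_H$, and every $O(1/R)$ term below is zero. If $\lambda<1$, we take $\beta_0=R\mathbf e_1$ with $R$ large, and the family lies in $\mathcal S_\epsilon$. Implied constants do not depend on $N$, $R$, $\psi$ or the questionnaire.

In a given round, put $Z=(\varepsilon_s/\sigma_s,\varepsilon_y/\sigma_y)$. Let $\bar Z$ be its conditional mean under $\psi$, given the transcript through that round. For nonzero $\omega\in[0,\infty)^3$ and $\xi=x_1^2/p\in[0,1]$, define a quadratic form on $\mathbb R^2$:

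$$Q(q)=(1-\xi)\frac{\omega_1q_1^2}{a}+\xi\omega_2\Big(\frac{\lambda q_1}{\sqrt a}+\frac{(1-\lambda)q_2}{\sqrt v}\Big)^2+\frac{\omega_3q_2^2}{v}. \tag{17}$$

Let $W$ be the diagonal matrix whose entries $w_j$ are, in order, $\omega_2/p$ once, $\omega_1/p$ repeated $p-1$ times, and $\omega_3/k$ repeated $k$ times. The next lemma applies both to scores and to the binary answers of Section 4.

**Lemma 3** *Suppose that, for every $\psi$ and every round, conditionally on the earlier rounds and on $x$,*

$$\mathbb E\,Q(\bar Z)\le\kappa\,\mathbb E[\text{number of questions in the round}]+O(1/R). \tag{18}$$

*Then*

$$\sup_\psi L\ge\frac{\big(\sum_j\mu_j\sqrt{\omega_j}\big)^2}{(\kappa+O(1/R))N+\pi^2\operatorname{tr}(W)/H^2}. \tag{19}$$

*Proof.* Set $u=0$ in rounds without a purchase question. The derivative in $\psi_j$ of the log density of the complete pair $(s,y)$ is

$$\frac{Z_1}{\sigma_s}\,x^T\partial_j\beta+\frac{Z_2}{\sigma_y}\big(s\,\partial_jb+u^T\partial_jc\big).$$

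It has mean zero given the past, because $Z_1$ is independent of $x$ and $Z_2$ is independent of $(s,u)$. From Eq. (16),

$$\partial_1\beta=\lambda\mathbf e_1/b_0+O(1/R),\qquad \partial_j\beta=\mathbf e_j/b_0+O(1/R)\quad(2\le j\le p),$$

and $s\,\partial_1b=(1-\lambda)x_1+O((1+|Z_1|)/R)$.

The gradient is therefore $GZ+\Delta$, where $\mathbb E|\Delta|^2=O(R^{-2})$ and the rows of $G$ are

$$x_1\Big(\frac{\lambda}{\sqrt a},\frac{1-\lambda}{\sqrt v}\Big),\qquad x_j\Big(\frac1{\sqrt a},0\Big)\ \ (2\le j\le p),\qquad u_j\Big(0,\frac1{\sqrt v}\Big)\ \ (1\le j\le k).$$

The norm bounds on $x$ and $u$ give $|W^{1/2}Gq|^2\le Q(q)$ for all $q$.

The questionnaire's choices contribute parameter-free factors to the likelihood. Each round contributes a Gaussian density or, for binary answers, a Gaussian probability. The log-gradient of this factor is the conditional mean $G\bar Z+\bar\Delta$ of the complete gradient.

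These terms are martingale differences, and there are at most $N$ rounds. By Eq. (18) and Cauchy–Schwarz, the diagonal entries $F_j(\psi)$ of the transcript's Fisher information satisfy

$$\sum_jw_jF_j(\psi)=\mathbb E\sum_{\rm rounds}|W^{1/2}(G\bar Z+\bar\Delta)|^2\le(\kappa+O(1/R))N.$$

Give the $\psi_j$ independent priors with density $H^{-1}\cos^2(\pi\psi_j/(2H))$, whose Fisher information is $\pi^2/H^2$. The van Trees inequality [12] bounds the Bayes mean squared error of a scalar parameter below by the reciprocal of the mean sample information plus the prior information. Applying it to each coordinate with the others fixed, and then using Jensen's inequality and Cauchy–Schwarz, gives

$$\sup_\psi L\ge\sum_j\frac1{\mathbb EF_j+\pi^2/H^2}\ge\frac{(\sum_j\sqrt{w_j})^2}{\sum_jw_j(\mathbb EF_j+\pi^2/H^2)}.$$

Finally, $\sum_{j\le d}\sqrt{w_j}=\sum_{j\le3}\mu_j\sqrt{\omega_j}$. ∎

**Lemma 4** *For observed scores, Eq. (18) holds with $\kappa=1$ in each of these cases:*

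*(i) $\omega$ is feasible and $\lambda=a/t$;*

*(ii) $\omega$ is feasible, $\omega_1=\omega_2$ and $\lambda=1$;*

*(iii) the questionnaire is single-level, $\omega=\omega^{\rm sl}$ and $\lambda=1$.*

*Proof.* The first answer of a round reveals $\zeta=q^TZ$ for a unit vector $q$. For a form question, $q=q_F=(1,0)$. For a purchase question, $q=q_P+O(1/R)$, where $q_P=(\sqrt{a/t},\sqrt{v/t})$.

Let $T$ indicate whether a second question is asked. Its answer reveals $\zeta'=q'^TZ$, where $q'\perp q$ is a unit vector. The variable $\zeta'$ is independent of $(\zeta,T)$. Thus $\bar Z=q\zeta+Tq'\zeta'$, and, given the first question,

$$\mathbb E\,Q(\bar Z)=(1-\mathbb ET)\,Q(q)+(\mathbb ET)\operatorname{tr}Q.$$

It suffices to show that $Q(q_F)\le1$, $Q(q_P)\le1$ and $\operatorname{tr}Q\le2$. In case (i), this follows from feasibility and

$$\begin{aligned}Q(q_F)&\le(1-\xi)\,\omega\cdot g_1+\xi\,\omega\cdot g_3,\\ Q(q_P)&=(1-\xi)\,\omega\cdot g_2+\xi\,\omega\cdot g_3,\\ \operatorname{tr}Q&=2(1-\xi)\,\omega\cdot g_4+2\xi\,\omega\cdot g_5.\end{aligned}$$

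In case (ii), the three quantities equal $\omega\cdot g_1$, $\omega\cdot g_2$ and $2\,\omega\cdot g_4$. In case (iii), only $Q(q_P)=1$ is needed. ∎

For Theorem 1(b), apply Lemmas 3 and 4(i) with the optimal $\omega$ of Lemma 1. Keep $N$ fixed, let $R\to\infty$, and then let $H\to\infty$. For Theorem 1(c), use Lemma 4(iii), where $\operatorname{tr}W=t$. This completes the proof of Theorem 1. ∎

## 4 Case 3: Paired Comparisons

### 4.1 Data

Now $x,u,s,y$ denote differences between two products. A form question returns only $\operatorname{sgn}(s)$. A purchase question also specifies a price difference $P\in\mathbb R$ and returns only $\operatorname{sgn}(y-P)$.

Comparisons identify utility only up to scale, so we measure it in units of price, and $u$ holds the other attributes. The remaining rules are those of Section 3.1. Call a compact parameter set $K$ *regular* if $\beta\ne0$ and $r\le p/k$ throughout $K$.

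**Theorem 2** *For paired comparisons, the following hold.*

*(a) For each regular $K$ and all large $N$, some questionnaire satisfies, throughout $K$,*

$$L\le(1+C_KN^{-1/3})\,\frac{\pi V}{2N}. \tag{20}$$

*(b) Suppose $r\le p/k$ at $\vartheta_0$, and let $\epsilon>0$. There is a regular $K\subset\mathcal S_\epsilon$ such that, for all large $N$, every questionnaire has $\sup_KL\ge(1-\epsilon)\pi V/(2N)$. If also $r\ge1/(pk)$, the same conclusion holds on every box $\mathcal B_H$.*

*(c) Every single-level questionnaire has $\sup_{\mathcal B_H}L\ge dt/(2N/\pi+\pi^2t/H^2)$.*

### 4.2 Upper bound of the generalization error

Constants in this subsection may depend on $K$. Put $\gamma=\beta/\sigma_s$ and $\rho=b\sigma_s$, so that $\theta=\rho\gamma$ and $a=\rho^2$.

**Pilot.** Ask each of the following questions in $m=\lceil N^{2/3}\rceil$ separate rounds:

- the form question at each coordinate vector $x$;
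- the purchase question at each coordinate vector $(x,u)$, with $P=0$;
- the purchase question at $(x,u)=0$, with $P=1$.

The probabilities of a positive answer are $\Phi(\gamma_j)$, $\Phi(\theta_j/\sqrt t)$, $\Phi(c_j/\sqrt t)$ and $\Phi(-1/\sqrt t)$. On $K$, the quantities $\gamma,\theta,c,t$ and $\rho=\theta^T\gamma/|\gamma|^2$ are Lipschitz functions of this probability vector.

Choose $\tilde\vartheta\in K$ whose probability vector is nearest to the observed frequencies. Let $\eta$ be the distance between that vector and the true one. It is at most twice the sampling error, so it is bounded and $\mathbb E\eta^4\le C/m^2$. All the listed quantities, and hence $a$ and $v$, are estimated within $C\eta$.

**Main stage.** Run the batches of Section 3.3 with $e=\tilde\gamma/|\tilde\gamma|$ and $N'=N-(p+d+1)m-14(d+1)$. By Lemma 2, we may omit types 4 and 5. In each purchase question set $P=\tilde\theta^Tx+\tilde c^Tu$. Every pair is then balanced under the pilot estimate, as in utility-balanced design [13].

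Given an answer $A\in\{\pm1\}$, use the response

$$\sqrt{\pi/2}\;\tilde\rho A\quad\text{(type 1)},\qquad P+\sqrt{\pi\tilde t/2}\;A\quad\text{(types 2 and 3)}.$$

Given the pilot, $\mathbb EA=2\Phi(\tau)-1=\sqrt{2/\pi}\,\tau+O(|\tau|^3)$. Here $\tau=\gamma^Tx$ for type 1, and $\tau=(\theta^Tx+c^Tu-P)/\sqrt t$ otherwise. In both cases $\tau=O(\eta)$.

The responses therefore have means $\theta^Tx+O(\eta^2)$ and $\theta^Tx+c^Tu+O(\eta^2)$. Their variances are at most $\pi\tilde a/2$ and $\pi\tilde t/2$. Each batch estimate is an average of responses multiplied by bounded vectors, so its bias is $O(\eta^2)$.

Monotonicity and homogeneity give $V(\tilde a,\tilde v)\le(1+C\eta)V$. By Eq. (13) with $\Lambda=\pi/2$,

$$L\le\mathbb E\Big[(1+C\eta)\frac{\pi V}{2N'}+C\eta^4\Big].$$

This proves Theorem 2(a). ∎

### 4.3 Lower bound of the generalization error

Two answers in the same round are dependent, so the usual bound for a single bit does not suffice. We use Hargé's inequality [14]. It states that if the law of $Z$ has a log-concave density with respect to the law of a standard normal vector $Z_0$, then $\mathbb E\varphi(Z-\mathbb EZ)\le\mathbb E\varphi(Z_0)$ for every convex $\varphi$.

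**Lemma 5** *For paired comparisons, $\mathbb E|\bar Z|^2\le(2/\pi)\,\mathbb E[\text{number of questions in the round}]$, conditionally on the earlier rounds and on $x$.*

*Proof.* The successive conditional means of $Z$ form a martingale starting at zero. We show that each question produces an increment with conditional mean square at most $2/\pi$.

Before a question, $Z$ is standard normal, possibly conditioned on a half-plane. Hargé's inequality applies to this law, and we work under it. The answer indicates an event $E$, whose probability we write as $1-\Phi(\tau)$. The mean square of the increment is

$$\frac{|\operatorname{Cov}(Z,1_E)|^2}{\Phi(\tau)(1-\Phi(\tau))}.$$

For a unit vector $q$, put $Y=q^T(Z-\mathbb EZ)$. With $\zeta$ standard normal and $\phi$ its density,

$$\mathbb E[Y1_E]\le\tau\Pr(E)+\mathbb E(Y-\tau)_+\le\tau\Pr(E)+\mathbb E(\zeta-\tau)_+=\phi(\tau).$$

So $|\operatorname{Cov}(Z,1_E)|\le\phi(\tau)$.

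The square $[-|\tau|,|\tau|]^2$ lies in the disc of radius $\sqrt2|\tau|$. Comparing their Gaussian measures gives $(2\Phi(\tau)-1)^2\le1-\exp(-\tau^2)$. This is equivalent to $\phi(\tau)^2\le(2/\pi)\Phi(\tau)(1-\Phi(\tau))$. ∎

Take the optimal $\omega(z)$ of Lemma 2 and $\lambda=a/(a+z)$. By Cauchy–Schwarz, the middle term of Eq. (17) satisfies

$$\xi\,\frac{(\sqrt a\,q_1+zq_2/\sqrt v)^2}{a+z}\le\xi\Big(q_1^2+\frac zvq_2^2\Big).$$

Hence $Q(q)\le|q|^2$, and Lemma 5 gives Eq. (18) with $\kappa=2/\pi$. Now apply Lemma 3.

If $r<1/(pk)$, take $K$ to be the family in Eq. (16) with $H=1$ and $R$ sufficiently large. If $r\ge1/(pk)$, then $z=0$ and $\lambda=1$, so the bound holds on every box. In that case any box with the same $b_0$ and noise levels that avoids $\beta=0$ serves as $K$. This proves Theorem 2(b).

For part (c), take $\omega=\omega^{\rm sl}$ and $\lambda=1$. In a single-level round, $\bar Z$ is a multiple of $q_P$, so $Q(\bar Z)=|\bar Z|^2$. Lemmas 3 and 5 finish the proof. ∎

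## 5 Comparison between the Single-Level and Bi-Level Errors

By Eq. (7) and Section 2.1, the optimal single-level constant for scores is $dt$ on every box. It remains to decide when $V<dt$.

**Theorem 3** *Let $\mathcal R=[p/k,\ \max(1,p/k)]$, and suppose scores are observed.*

*(a) If $r\notin\mathcal R$, then $\Gamma=1-V/(dt)>0$. There is an absolute constant $C_1$ such that, for $N\ge C_1d/\Gamma^3$, the questionnaire of Theorem 1(a) satisfies*

$$L\le(1-\Gamma/2)\,\frac{dt}{N}\qquad\text{for all }\beta,c.$$

*(b) If $r\in\mathcal R$, then every questionnaire obeys the single-level lower bound (7) on every box.*

*Proof.* The mixture $I=(1-1/p)g_2+g_3/p$ has value $dt$, so $V\le dt$. Apply Eq. (9) with this $I$. A feasible $\omega$ can attain $\sqrt{dt}$ only if $\omega\cdot I=1$ and $\omega_j\propto\mu_j^2/I_j^2$, which forces $\omega=\omega^{\rm sl}$. By Lemma 1, $V=dt$ exactly when $\omega^{\rm sl}$ is feasible.

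The constraints for $g_2$ and $g_3$ hold with equality. The constraint for $g_5$ follows from that for $g_4$. The remaining two are

$$\omega^{\rm sl}\cdot g_1\le1\iff r\ge p/k,\qquad \omega^{\rm sl}\cdot g_4\le1\iff(r-1)(kr-p)\le0.$$

Both hold exactly when $r\in\mathcal R$. Part (a) now follows from Eq. (6), and part (b) from Lemmas 3 and 4(ii). ∎

### 5.1 Remark 1

For $p>k$ and $r\ge1/(pk)$, Eq. (12) makes the gain a perfect square:

$$dt-V=\big(\sqrt p\,\sigma_y-\sqrt k\,|b|\sigma_s\big)^2. \tag{21}$$

When $r<p/k$, form answers are an economical way to learn $\theta$. When $r>p/k$, they help by removing form noise from purchase answers, which sharpens the estimate of $c$.

The table gives the constants in units of $\sigma_y^2/N$ for $p=19$ and $k=2$, dimensions that appear in [1]. The fixed bi-level column is the supremum of Eq. (3) over $\beta$, at $n=N/2$.

| $r$ | Single-level | Fixed bi-level | Optimal bi-level |
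|---|---|---|---|
| 0.01 | 21.21 | 6.38 | 3.43 |
| 0.1 | 23.1 | 9.8 | 7.80 |
| 1 | 42 | 44 | 33.33 |
| 9.5 | 220.5 | 367 | 220.5 |
| 100 | 2121 | 3806 | 2025.3 |

### 5.2 Remark 2

At equal numbers of questions, Eq. (4) becomes $(p-k)r\le p-k-2$. If $\sigma_s=0$ and $\beta\ne0$, the same least-squares calculation gives $L_2=(k+1)v/n$. So with noiseless form answers and $\alpha=1/2$, the fixed bi-level procedure is at least as good as the single-level one exactly when $p\ge k+2$. This corrects the condition $p\ge2$ in [1, Section A4.1].

### 5.3 Remark 3

Since $V<dt$ for $r<p/k$, Theorem 2 shows that form comparisons strictly improve the leading constant throughout that range, for every $\beta\ne0$. At $r=p/k$ they cannot improve it. The optimal constant for comparisons with $r>p/k$ is not determined here. Also, unlike the constant in Eq. (6), the constant $C_K$ in Eq. (20) depends on the parameter set.
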